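# A SHORT PROOF OF REPETITION STABILITY FOR QUOTIENT-SET EVIDENCE FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quotient-Set Evidence Fusion (QSEF) divides the attention weight of each input by an estimate of its number of copies. Its main guarantee is that, when the estimates have relative error at most $\epsilon$, changing the copy counts moves the fused representation by at most $\epsilon$ times the class-value diameter. The existing proof passes through a sharp comparison between total variation and Hilbert's projective metric. We give a direct proof by extrapolation. Magnifying the difference between the two weight vectors by $1/\epsilon$ keeps them nonnegative, multiplies the numerator of the displacement by exactly $1/\epsilon$, and does not increase its denominator. The trivial diameter bound for the magnified weights therefore gives the sharp bound for the original ones. A constant relation scorer shows that the coefficient is optimal. The proofs rely on no cited result.

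## 1 INTRODUCTION

Attention pooling gives a fact more influence each time it is repeated. QSEF (Anonymous, 2026), called the source paper below, compensates by weighting each occurrence by its inverse estimated multiplicity. Theorem 1 of that paper controls the effect of imperfect estimates: relative error $\epsilon$ permits drift at most $D\epsilon$, where $D$ measures the spread of the class values.

A bound of order $D\epsilon$ is easy. The difficulty is the coefficient one, because the two presentations have different normalizing constants. The source paper takes logarithms of the class masses, proves a sharp exponential-tilting inequality, transfers it from total variation to vectors, and simplifies a hyperbolic tangent back to $\epsilon$.

This note asks whether the linear bound has a linear explanation. It does: the numerator of the drift is an odd polynomial of degree at most two in the size of the perturbation.

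The note makes three contributions:

- **A direct proof of the sharp bound.** Parity reduces the bound at level $\epsilon$ to the trivial bound at level one. The argument needs no total variation, logarithms, square roots, or optimization (Appendices A.1 and A.2).
- **A simpler extremal example.** With a constant scorer and zero keys, QSEF is an ordinary average, which already shows optimality (Appendix A.3).
- **The general theorem from the same lemma.** The source paper's Theorem 2 follows after rescaling the weights (Appendix B.1).

## 2 RELATED WORK

**Projective metrics and total variation.** The constant $\tanh(\Omega/4)$, for a projective distance $\Omega$, goes back to the contraction theorems of Birkhoff (1957) and Hopf (1963). Bauer (1965) and Eveson & Nussbaum (1995) gave elementary treatments. The closest argument to ours that we know is Proposition 7 of Reeb et al. (2011), which bounds base-norm distance, and hence total variation. For normalized vectors with $mp\le p'\le Mp$, they express $p'-p$ through the nonnegative slacks $p'-mp$ and $Mp-p'$. This gives the bound $(M-1)(1-m)/(M-m)$, which they estimate by the arithmetic–geometric mean inequality (AM–GM). Cohen & Fausti (2023, Theorem 5.1) obtain the total-variation bound by maximizing over the vertices of a Hilbert ball. Our Lemma 2 is equivalent to this known inequality; the contribution is its proof.

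**Stability of weighted means.** The source paper combines a chord bound and AM–GM (its Lemma 3) with a separate diameter estimate (its Lemma 4). He et al. (2026, Appendix H.3) also bound barycenters through total variation, and Mihajlovic (2026, Lemma SC.2) uses a chord bound followed by a maximization. We estimate the difference of the vector means directly.

**Borrowed devices.** Our magnified weights are multiples of slack vectors like those above, taken before normalization. A similar pair underlies the reduction of private mechanisms to randomized response (Kairouz et al., 2015). Double sums of pairwise differences are familiar from Korkine's covariance identity (see Mitrinović et al., 1993) and appear in the source paper's Lemma 4. The grouping by class and the exchange of two class counts also come from the source paper. What we add is the symmetric parametrization and its parity argument. We have not seen this argument elsewhere, although we cannot exclude it from the large older literature on Hopf's inequality.

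## 3 METHOD

### 3.1 OVERVIEW AND SETTING

Fix a question and a deterministic model. A presentation with counts $\nu\in\mathbb N_+^C$ contains $\nu_c\ge1$ occurrences of evidence class $c$. Let $\mathcal C_c(\nu)$ be the set of these occurrences and $c(i)$ the class of occurrence $i$.

Occurrence $i$ has slots $H_{i1},\dots,H_{is}\in\mathbb R^d$ with mean $h_i$. Its keys are $k_{it}=W_k^\top H_{it}$ and its values are $v_{it}=W_v^\top H_{it}$. The question determines a vector $h_q$ and queries $u_1,\dots,u_K$. As in the source theorem, keys and values depend only on the class: $k_{it}=k^\star_{c(i)t}$ and $v_{it}=v^\star_{c(i)t}$ in both presentations being compared.

### 3.2 MULTIPLICITY-CORRECTED FUSION

**Estimated multiplicities.** A shared scorer $g(z)=a^\top\mathrm{GELU}(W_gz+b_g)+b_0$ and the sigmoid $\sigma$ define

$$
A_{ii}=1,\qquad A_{ij}=\sigma\big(g([h_i+h_j;\,|h_i-h_j|;\,h_q])\big)\quad(i\ne j),\qquad m_i=\sum_jA_{ij}.
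$$

An *admissible fusion module* is any choice of these slots, queries, and finite parameters. The upper bound below does not use the form of the scorer.

**Fused representation.** The matrix $F(\nu)\in\mathbb R^{K\times d}$ has rows

$$
f_r(\nu)=\frac{\sum_i m_i^{-1}\sum_t e^{u_r^\top k_{it}/\sqrt d}\,v_{it}}{\sum_i m_i^{-1}\sum_t e^{u_r^\top k_{it}/\sqrt d}}. \tag{1}
$$

**Class form.** Define the relevance, value, and mass of class $c$ by

$$
S_{rc}=\sum_t e^{u_r^\top k^\star_{ct}/\sqrt d},\qquad
V_{rc}=\frac1{S_{rc}}\sum_t e^{u_r^\top k^\star_{ct}/\sqrt d}\,v^\star_{ct},\qquad
b_c(\nu)=\sum_{i\in\mathcal C_c(\nu)}\frac1{m_i}.
$$

Collecting the terms of each class in (1) gives

$$
f_r(\nu)=\frac{\sum_c S_{rc}\,b_c(\nu)\,V_{rc}}{\sum_c S_{rc}\,b_c(\nu)}. \tag{2}
$$

Only the masses depend on the presentation. Put $D_r=\max_{c,j}\|V_{rc}-V_{rj}\|_2$ and $D=(\sum_rD_r^2)^{1/2}$.

### 3.3 ROBUSTNESS TO REPETITION

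**Theorem 1** (Anonymous, 2026, Theorem 1)**.** *Let $0\le\epsilon<1$. Suppose that in each of two presentations $\nu,\nu'$, every estimated multiplicity is within relative error $\epsilon$ of its class count:*

$$
|m_i(\nu)/\nu_{c(i)}-1|\le\epsilon,\qquad |m_i(\nu')/\nu'_{c(i)}-1|\le\epsilon .
$$

*Then*

$$
\|F(\nu')-F(\nu)\|_{\mathrm F}\le D\epsilon .
$$

*In particular, exact multiplicities give $F(\nu')=F(\nu)$. For every $0<\epsilon<1$, the coefficient one is the smallest that is valid for all admissible fusion modules.*

*Proof sketch.* The hypothesis lets us write the two weight vectors in (2) as $x\pm\epsilon y$, where $x\pm y$ are still nonnegative. Put the difference of the means with weights $x\pm\lambda y$ over a common denominator. The numerator is odd in $\lambda$ and has degree at most two, so it is linear. The denominator is $(\sum_c x_c)^2-\lambda^2(\sum_c y_c)^2$, which is nonincreasing on $[0,1]$. At $\lambda=1$ the numerator has norm at most $D_r$ times the denominator, so at $\lambda=\epsilon$ the difference has norm at most $D_r\epsilon$. Appendix A gives the complete proof, including optimality. □

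## 4 COMPARISON WITH EARLIER PROOFS

We consider two questions: which steps disappear (Q1), and why the sharp constant survives (Q2).

### 4.1 Q1. Which Steps Disappear?

Table 1 compares three routes from the class form (2) to Theorem 1. Reeb et al. do not study QSEF, so their column includes the steps needed to apply their proposition.

Table 1: **Steps in the proof of Theorem 1.**

| Step | Source paper | Via Reeb et al. (2011) | This note |
|---|---|---|---|
| Using the hypothesis | Oscillation of log mass ratios | Hilbert distance of normalized weights | Triangle inequality |
| Main estimate | Chord bound | Cone decomposition at the extreme ratios | Parity and the triangle inequality |
| Obtaining the constant | AM–GM, square roots, $\tanh$ | AM–GM, square roots, $\tanh$ | $\epsilon^2\le1$ |
| Passing to vectors | Separate diameter lemma | Separate diameter estimate | No further step |
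| Optimality | Two tuned affinities and a GELU identity | Not addressed for QSEF | Constant scorer |

Our proof of Lemma 2 is about as long as the source paper's diameter lemma alone. It replaces both that lemma and the tilting inequality.

### 4.2 Q2. Why Is No Optimization Needed?

The earlier arguments reach a bound that depends on the ratio of the two normalizing constants, and then find its worst case. In our parametrization these constants are $X\pm\epsilon Y$. Their mismatch enters only through the factor $(X^2-Y^2)/(X^2-\epsilon^2Y^2)$, which is visibly at most one. The factor $\epsilon$ has already been extracted by an exact identity.

## 5 CONCLUSION

The sharp stability bound for QSEF follows by extrapolation from the fact that two averages of the same points differ by at most their diameter. The argument works in any normed space, and ordinary averaging shows that its constant cannot be improved.

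## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been checked by a proof assistant.

## A PROOFS

This appendix proves all of Theorem 1. It does not use Appendix B.

### A.1 EXTRAPOLATING TWO WEIGHTED MEANS

**Lemma 2** (Weighted-mean stability)**.** *Let $V_1,\dots,V_C$ be vectors in a normed space with pairwise distances at most $\Delta$, and let $0\le\epsilon\le1$. If positive weights satisfy $|w'_c-w_c|\le\epsilon(w'_c+w_c)$ for every $c$, then the means*

$$
f=\frac{\sum_cw_cV_c}{\sum_cw_c},\qquad f'=\frac{\sum_cw'_cV_c}{\sum_cw'_c}
$$

*satisfy $\|f'-f\|\le\epsilon\Delta$.*

*Proof.* By hypothesis we can write $w'_c=x_c+\epsilon y_c$ and $w_c=x_c-\epsilon y_c$ with $|y_c|\le x_c$, taking $y_c=0$ if $\epsilon=0$. Put $X=\sum_cx_c$, $Y=\sum_cy_c$, and

$$
G(\lambda)=\sum_{c,j}(x_c+\lambda y_c)(x_j-\lambda y_j)(V_c-V_j).
$$

Exchanging $c$ and $j$ shows that $G(-\lambda)=-G(\lambda)$. An odd polynomial of degree at most two is linear, so $G(\epsilon)=\epsilon G(1)$.

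At $\lambda=\epsilon$ the scalar coefficients are $w'_cw_j$, with total $X^2-\epsilon^2Y^2>0$. Thus $G(\epsilon)=(X^2-\epsilon^2Y^2)(f'-f)$.

At $\lambda=1$ they are nonnegative, with total $X^2-Y^2$. Thus $\|G(1)\|\le(X^2-Y^2)\Delta$, and

$$
\|f'-f\|\le\epsilon\Delta\,\frac{X^2-Y^2}{X^2-\epsilon^2Y^2}\le\epsilon\Delta. \qquad\square
$$

### A.2 PROOF OF THE BOUND IN THEOREM 1

Write $b_c=b_c(\nu)$ and $b'_c=b_c(\nu')$. For $i\in\mathcal C_c(\nu)$, dividing the hypothesis by $m_i$ gives $|1/\nu_c-1/m_i|\le\epsilon/m_i$. Summing over the $\nu_c$ occurrences gives $|1-b_c|\le\epsilon b_c$. Likewise $|1-b'_c|\le\epsilon b'_c$, so

$$
|b'_c-b_c|\le\epsilon(b'_c+b_c).
$$

Lemma 2 therefore applies to (2) with $w_c=S_{rc}b_c$ and $w'_c=S_{rc}b'_c$. It yields $\|f_r(\nu')-f_r(\nu)\|_2\le\epsilon D_r$. Squaring and summing over $r$ proves the bound, and $\epsilon=0$ gives exact invariance. □

### A.3 OPTIMALITY OF THE COEFFICIENT

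Take integers $N>M\ge1$, and put $n=N+M$ and $\epsilon=(N-M)/n$. Present literal copies of two units with different slot means, first with counts $\nu=(N,M)$ and then with $\nu'=(M,N)$. Set $W_k=0$ and $W_v=I$. For every query, the class values are then the two slot means $V_1\ne V_2$, so $D=\sqrt K\,\|V_2-V_1\|_2>0$.

Make the scorer constant by setting $a=0$. Every occurrence in either presentation has the same estimate $m=1+(n-1)\sigma(b_0)$, which can be any number in $(1,n)$. Choose the harmonic mean $m=2NM/n$, which lies strictly between $M$ and $N$. Then $m/N=1-\epsilon$ and $m/M=1+\epsilon$, so the hypothesis holds.

The common estimate cancels in (1), leaving ordinary averages:

$$
f_r(\nu')-f_r(\nu)=\frac{MV_1+NV_2}{n}-\frac{NV_1+MV_2}{n}=\epsilon(V_2-V_1).
$$

Hence $\|F(\nu')-F(\nu)\|_{\mathrm F}=D\epsilon$.

Every rational level in $(0,1)$ has the form $(N-M)/(N+M)$. An example at one level also satisfies the hypothesis at all higher levels. Rational approximation from below therefore excludes any coefficient smaller than one at every $\epsilon\in(0,1)$. This completes the proof of Theorem 1. □

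## B EXTENSIONS

### B.1 THE GENERAL STABILITY THEOREM

Consider any two presentations as in Section 3.1, with no assumption on the accuracy of the multiplicities. Let $\pi_r,\pi'_r$ be their normalized class weights in (2), and define

$$
\eta_c=\log\frac{b'_c}{b_c},\qquad
\Omega=\max_c\eta_c-\min_c\eta_c,\qquad
T_r=\tfrac12\|\pi'_r-\pi_r\|_1,\qquad
J=\Big(\sum_rD_r^2T_r^2\Big)^{1/2}.
$$

**Corollary 3** (Fusion bound of Anonymous, 2026, Theorem 2)**.** *Every such pair satisfies*

$$
\|F(\nu')-F(\nu)\|_{\mathrm F}\le J\le D\tanh(\Omega/4).
$$

*Proof.* Multiplying all $b'_c$ by one positive constant changes neither $\pi'_r$ nor $\Omega$. We may therefore assume $|\eta_c|\le\Omega/2$, which gives

$$
\frac{|b'_c-b_c|}{b'_c+b_c}=\tanh\frac{|\eta_c|}2\le\tanh\frac\Omega4 .
$$

Apply Lemma 2, with weights $S_{rc}b_c$ and $S_{rc}b'_c$, to the standard basis of $(\mathbb R^C,\|\cdot\|_1)$ with $\Delta=2$. This gives $T_r\le\tanh(\Omega/4)$ and hence the second inequality.

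The first inequality is the standard diameter estimate. The positive and negative parts of $\delta=\pi'_r-\pi_r$ each sum to $T_r$, so

$$
T_r\big(f_r(\nu')-f_r(\nu)\big)=\sum_{c,j}\delta_c^+\delta_j^-(V_{rc}-V_{rj}).
$$

The right side has norm at most $T_r^2D_r$. Thus $\|f_r(\nu')-f_r(\nu)\|_2\le T_rD_r$, which also holds when $T_r=0$. Square and sum over $r$. □

**Risk bound.** The risk statement follows as in the source paper. Let $\xi$ be a random instance whose loss $\ell_\xi(F)$ takes values in $[0,B]$, with $B\le\infty$, and is $L(\xi)$-Lipschitz in Frobenius norm. Let $R_{\mathrm s},R_{\mathrm t}$ be the finite risks under two conditional laws of the counts given $\xi$. Every coupling $\gamma$ of these laws with a common $\xi$ satisfies

$$
|R_{\mathrm t}-R_{\mathrm s}|\le\mathbb E_\gamma\big|\ell_\xi(F(\nu'))-\ell_\xi(F(\nu))\big|\le\mathbb E_\gamma\min\{B,L(\xi)J\}.
$$

It remains only to take the infimum over $\gamma$ and use $J\le D\tanh(\Omega/4)$.

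### B.2 ATTAINMENT AT IRRATIONAL ERROR LEVELS

Beyond optimality, Proposition 10 of the source paper shows that equality is attained at every real $\epsilon\in(0,1)$. For completeness we verify its parameters. Keep the units and projections of Appendix A.3, compare counts $(N,1)$ and $(1,N)$, and use within-class and cross-class affinities

$$
\rho=1-\frac{\epsilon(N^2+1)}{N(N-1)},\qquad \beta=\frac\epsilon N .
$$

Both lie in $(0,1)$ for large $N$. Some coordinate of $|h_i-h_j|$ is zero within classes and a positive constant across them. An affine function of that coordinate supplies the two required logits, and the scorer realizes it because $\mathrm{GELU}(z)-\mathrm{GELU}(-z)=z$.

The repeated class has estimate $1+(N-1)\rho+\beta=N(1-\epsilon)$, and the singleton has estimate $1+N\beta=1+\epsilon$. The hypothesis holds, and the normalized class weights are $(1+\epsilon)/2$ and $(1-\epsilon)/2$. Exchanging the counts moves every row by $\epsilon(V_2-V_1)$, so the drift is exactly $D\epsilon$. □
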